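# Worst-case Loss Bounds for Learning to Act from Temporal Differences

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a worst-case analysis of the problem addressed by Q-learning with linear function approximation. On each trial the learner chooses one of $A$ actions, each described by $N$ features, and tries to collect a large discounted sum of reinforcements. The environment is arbitrary and may react to the learner's choices. We exhibit a deterministic algorithm whose total squared shortfall, measured against the payoff promised by any linear action-value function, is bounded *linearly* in a budget $K$ on that function's squared temporal differences along the observed trajectory. For fixed $A$, the coefficient of $K$ is $N^A$ times a polynomial in the horizon, up to logarithmic factors. We prove that no algorithm achieves a smaller power of $N$. This answers Schapire and Warmuth's question of whether worst-case analysis extends from prediction to control. As an application, in a deterministic system with noisy rewards whose optimal action values are within $\epsilon$ of linear, we obtain error of order $\epsilon$, up to logarithms, where the known guarantee is of order $\epsilon^{1/A}$.

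## 1 Introduction

Consider the following control problem. At each time $t$, an agent is offered $A$ actions, described by vectors $\mathbf x_{t,1},\dots,\mathbf x_{t,A}\in\mathbb R^N$. It picks an action $a_t$ and is paid a reinforcement $r_t$. Its choice may affect all later offers and payments. The agent wants the discounted payoff $y_t=r_t+\gamma r_{t+1}+\gamma^2r_{t+2}+\cdots$ to be large. We write $H=1/(1-\gamma)$ for the horizon.

A shop that sets its prices each morning is in this position. Today's price determines today's revenue, and it also changes what customers and competitors will do tomorrow. The shop has little reason to believe that these reactions follow a Markov process.

Schapire and Warmuth [10] showed that no such belief is needed in order to *predict* $y_t$. They bounded the loss of a temporal-difference algorithm, on every sequence, by a linear function of the loss of the best linear predictor. Further bounds for prediction were given by Forster and Warmuth [5], Li [8], and Sun and Bagnell [11]. Schapire and Warmuth closed by asking for an analysis of this kind in the setting of Watkins' Q-learning [12], where the learner's actions influence its data. We provide one, together with a lower bound that matches its dependence on the dimension.

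A weight vector $\mathbf u$ values action $a$ at $\mathbf u\cdot\mathbf x_{t,a}$. It therefore promises that a payoff of $v_t(\mathbf u)=\max_a\mathbf u\cdot\mathbf x_{t,a}$ can be had. Its loss over $\ell$ trials is the sum of the squared temporal differences used by Q-learning:

$$L(\mathbf u):=\sum_{t=1}^{\ell}\big(r_t+\gamma v_{t+1}(\mathbf u)-\mathbf u\cdot\mathbf x_{t,a_t}\big)^2 .$$

We ask the learner to collect nearly what is promised by every vector of small loss. Suppose that $\|\mathbf x_{t,a}\|\le X$. Our algorithm, tuned with parameters $U$, $X$ and $K$, guarantees that

$$\sum_{t=1}^{\ell}\big(v_t(\mathbf u)-y_t\big)^2\ \le\ \tilde O\!\left(\binom{N+A}{A}(16H)^{2A+6}\right)\big(K+NU^2X^2\big)\tag{1}$$

for every $\mathbf u$ with $\|\mathbf u\|\le U$ and $L(\mathbf u)\le K$. Here $\tilde O$ hides a polynomial in $A$ and $\ln(H\ell)$. The vector $\mathbf u$ may be chosen in hindsight, and it is tested only on the transitions that actually occurred.

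To interpret the bound, suppose that some $\mathbf u$ has root-mean-square temporal difference at most $\epsilon$, and take $K=\epsilon^2\ell$. With the other parameters fixed and logarithms ignored, the learner's average shortfall is then $O(\epsilon+1/\sqrt\ell)$. For any fixed number of actions, the hidden constant is polynomial in $N$ and $H$.

The bounds of [10] do not involve $N$, whereas (1) contains one factor of $N$ for each action. We show that these factors are necessary. Already for a horizon polylogarithmic in $N$, every algorithm can be forced to suffer loss $N^A(K+U^2X^2)/\mathrm{polylog}\,N$. Hence, among bounds that are polynomial in $H$ and $\ln \ell$, the best power of $N$ in the coefficient of $K$ is exactly $A$.

The closest earlier results concern Markov decision processes whose optimal action-value function $Q^*$ is linear or nearly so. Wen and Van Roy [15] treat deterministic finite-horizon systems, and allow approximation error when the features aggregate states. Du, Lee, Mahajan and Wang [4] allow general features, provided that the error is small compared with the gap between the best and second-best actions. Zanette et al. [16] obtain bounds linear in the error, but require the Bellman backup of *every* function in the linear class to be nearly linear.

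Without such conditions, the best guarantee we know is that of TensorPlan, due to Weisz et al. [13] and extended to linear $Q^*$ with deterministic transitions in [14]. Using a simulator, it achieves suboptimality $\Delta$ with $\mathrm{poly}((NH/\Delta)^A)$ queries. Under a uniform approximation error $\epsilon$, it achieves suboptimality $\mathrm{poly}(N,H)\,\epsilon^{1/A}$; see [14, Section 2].

We borrow TensorPlan's device of multiplying together the temporal differences of the $A$ actions. That device is also the source of the $A$th root. Our main new step is to steer the learner to trials on which all the factors have the same scale, so that no root is lost. For linear $Q^*$ with deterministic transitions, this improves $\epsilon^{1/A}$ to $\epsilon$ and $\Delta^{-O(A)}$ to $\Delta^{-2}$, up to logarithms, and no simulator is needed. Our algorithm is not computationally efficient.

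Section 2 defines the model, and Section 3 describes the algorithm. We prove the upper bound in Section 4 and the lower bound in Section 5. Section 6 treats noisy reinforcements, and Section 7 discusses what remains open.

## 2 The control model

Fix $A\ge2$, $\ell\ge2$ and $\gamma\in[0,1)$. All vector norms are Euclidean. Trial $t=1,\dots,\ell$ has three steps:

1. The learner is shown instances $\mathbf x_{t,1},\dots,\mathbf x_{t,A}\in\mathbb R^N$.
2. It chooses an action $a_t$. We write $\mathbf x_t:=\mathbf x_{t,a_t}$.
3. It receives $r_t\in\mathbb R$ and is told whether the current *episode* has ended.

The environment may base its moves on the whole past. Trial $\ell$ always ends an episode, and it may be the only trial that does. Put $\mathbf x'_{t,a}:=\mathbf x_{t+1,a}$ if the episode continues after trial $t$, and $\mathbf x'_{t,a}:=\mathbf 0$ otherwise. The payoff is $y_t:=\sum_s\gamma^{s-t}r_s$, where $s$ runs from $t$ to the end of the episode.

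For $\mathbf u\in\mathbb R^N$, define

$$v_t(\mathbf u):=\max_a\mathbf u\cdot\mathbf x_{t,a},\qquad g_t(\mathbf u):=v_t(\mathbf u)-\mathbf u\cdot\mathbf x_t,$$

$$b_{t,a}(\mathbf u):=r_t+\gamma\,\mathbf u\cdot\mathbf x'_{t,a}-\mathbf u\cdot\mathbf x_t,\qquad b_t(\mathbf u):=\max_a b_{t,a}(\mathbf u).$$

We call $g_t$ the *gap* of the chosen action and $b_t$ the *temporal difference*. The loss of $\mathbf u$ is $L(\mathbf u):=\sum_tb_t(\mathbf u)^2$. The loss of the learner relative to $\mathbf u$ is

$$\mathrm{Loss}(\mathbf u):=\sum_{t=1}^{\ell}\big(v_t(\mathbf u)-y_t\big)_+^2,$$

where $z_+=\max\{z,0\}$. Our upper bound holds even if the positive part is not taken.

Unrolling the definitions gives

$$v_t(\mathbf u)-y_t=\sum_s\gamma^{s-t}\big(g_s(\mathbf u)-b_s(\mathbf u)\big),\tag{2}$$

with the same range of $s$ as before. If there were only one action, the gaps would vanish. Then $L(\mathbf u)$ would lie between $(1-\gamma)^2$ and $(1+\gamma)^2$ times $\sum_t(\mathbf u\cdot\mathbf x_t-y_t)^2$, the comparison loss used in [10].

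## 3 A temporal-difference algorithm for control

By rescaling, we may take $U=X=1$. The algorithm clips each $r_t$ to $[-2,2]$. For $\|\mathbf u\|\le1$, this cannot increase $|b_t(\mathbf u)|$, and it ensures $|b_t(\mathbf u)|\le4$. In this section and in the proof of Lemma 3, temporal differences refer to the clipped reinforcements.

Let $\mathcal U$ be an $\ell^{-1/2}$-net of the unit ball, contained in the ball, with $|\mathcal U|\le(3\sqrt\ell)^N$. The algorithm keeps a *belief*, which consists of a set $C\subseteq\mathcal U$ and positive weights $W(\mathbf u)$ for $\mathbf u\in C$. We write $\mathbb E$ for the average over $C$ under the normalized weights.

Given a parameter $R\ge1$, the belief assigns to each instance $\mathbf x$ an interval with endpoints

$$\mathrm{hi}(\mathbf x):=\max_{\mathbf u\in C}\mathbf u\cdot\mathbf x,$$

$$\mathrm{lo}(\mathbf x):=\min\big\{\mathbb E[\rho(\mathbf u)\,\mathbf u\cdot\mathbf x]\ :\ \rho\ge0,\ \mathbb E\rho=1,\ \mathbb E\rho^2\le(R+1)^2\big\}.$$

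Thus $-1\le\mathrm{lo}\le\mathrm{hi}\le1$. The lower endpoint is a soft minimum, known in risk theory as a higher-moment coherent risk measure [7].

Let $\mathbf z_1,\dots,\mathbf z_A$ be a list of instances. Call action $a$ *live* if $\mathrm{hi}(\mathbf z_a)\ge\max_{a'}\mathrm{lo}(\mathbf z_{a'})$. The *width* of the list, and the *undershoot* of $\mathbf u$ on it, are

$$\omega:=\max\Big\{\ell^{-1/2},\ \max_{a\text{ live}}\big(\mathrm{hi}(\mathbf z_a)-\mathrm{lo}(\mathbf z_a)\big)\Big\},\qquad e(\mathbf u):=\max_{a\text{ live}}\big(\mathrm{lo}(\mathbf z_a)-\mathbf u\cdot\mathbf z_a\big)_+ .$$

Our algorithm, which we call WQ, always chooses the live action with the widest interval. (A related rule appears in Auer's algorithm for linear bandits [1].) It keeps its belief fixed for as long as the width grows by a factor $\kappa$ on each trial, and it learns only when this growth stops. Figure 1 gives the details. The constants are

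$$\Lambda:=\ln(32H\ell),\qquad D:=\binom{N+A}{A},\qquad \alpha:=(16H)^{-A},\qquad \Gamma:=\frac{40AD\Lambda^2}{\alpha^2},$$

$$\kappa:=1+\frac1{2H},\qquad \eta:=\frac1{2^{15}AH^3\Lambda},\qquad R^2:=96AH\Gamma,\qquad K_1:=(\sqrt K+2)^2 .$$

Note that $\Lambda>4$ and $\kappa\le3/2$.

```
Algorithm WQ
Parameters: γ, ℓ, K
Procedure:
  C ← the net;  W(u) ← 1, k(u) ← 0, T(u) ← 0 for all u in C
  for t = 1, ..., ℓ
      compute the width ω_t and undershoot e_t of x_{t,1}, ..., x_{t,A}
      choose a live action a_t maximizing hi − lo
      get r_t and x'_{t,1}, ..., x'_{t,A}
      compute the width ω'_t and undershoot e'_t of x'_{t,1}, ..., x'_{t,A}
      T(u) ← T(u) + e_t(u)²  for all u in C
      if ω'_t < κ ω_t then                 (* the current phase ends *)
          for all u in C
              T(u) ← T(u) + e'_t(u)²
              W(u) ← W(u) · (1 + η T(u) − b_t(u)²/32)
              k(u) ← k(u) + b_t(u)²;  T(u) ← 0
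          remove from C every u with k(u) > K_1
  end
```

Figure 1: Pseudocode for WQ.

The idea behind the algorithm is as follows. When the width stops growing, one of the two endpoints of the chosen interval must be inconsistent with what followed.

If it is the lower endpoint, then a noticeable share of the weight has a large temporal difference, and the weight update makes progress. This is the reason for using a soft minimum.

If it is the upper endpoint, then for some $\mathbf u\in C$ all the affine functions $b_{t,a}$ are substantially negative. Their product over the live actions is large at $\mathbf u$, and it is small at vectors that fit the data. Since the new width is comparable to the old one, both statements hold *relative to the current width*. A dimension argument then limits how often this can happen.

The product may fail to be small at a vector with a large undershoot. The term $\eta T(\mathbf u)$ gives such vectors extra weight, which prevents any of them from undershooting often. The linear form of the update is that of the Prod algorithm [3].

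## 4 Upper bounds for WQ

We first record some properties of the intervals and a counting lemma. We then prove a general bound on the gaps, from which both of our upper bounds follow.

**Lemma 1:** *Fix a belief and a list $\mathbf z_1,\dots,\mathbf z_A$ with width $\omega$ and undershoot $e$. Then the following hold:*

1. *$\max_a\mathrm{hi}(\mathbf z_a)-\max_a\mathrm{lo}(\mathbf z_a)\le\omega$.*
2. *For $\mathbf u\in C$, the quantity $\max_{a'}\mathbf u\cdot\mathbf z_{a'}-\mathbf u\cdot\mathbf z_a$ is at most $2\omega+e(\mathbf u)$ for every live $a$, and at most $e(\mathbf u)$ for some live $a$.*
3. *$\mathbb Ee^2\le A\omega^2/R^2$.*

**Proof** An action maximizing hi is live, which gives part 1. For live $a$, it follows that

$$\max_{a'}\mathbf u\cdot\mathbf z_{a'}\le\max_{a'}\mathrm{lo}(\mathbf z_{a'})+\omega\le\mathrm{hi}(\mathbf z_a)+\omega\le\mathrm{lo}(\mathbf z_a)+2\omega\le\mathbf u\cdot\mathbf z_a+2\omega+e(\mathbf u).$$

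Let $a^*$ maximize $\mathbf u\cdot\mathbf z_a$. If $a^*$ is live, it proves the second claim of part 2. Otherwise let $a$ maximize lo. This action is live, and

$$\mathbf u\cdot\mathbf z_{a^*}\le\mathrm{hi}(\mathbf z_{a^*})<\mathrm{lo}(\mathbf z_a)\le\mathbf u\cdot\mathbf z_a+e(\mathbf u).$$

For part 3, fix a live $a$. Let $q(\mathbf u)=\mathbf u\cdot\mathbf z_a-\mathrm{lo}(\mathbf z_a)$, let $f=(-q)_+$, and let $\sigma^2=\mathbb Ef^2$. It suffices to show $\sigma\le\omega/R$, so assume $\sigma>0$.

Every density $\rho$ allowed in the definition of lo satisfies $\mathbb E[\rho q]\ge0$. The density $f/\mathbb Ef$ violates this inequality. It is therefore not allowed, which means that $\mathbb Ef<\sigma/(R+1)$. Consequently

$$\rho=Rf/\sigma+(1-R\,\mathbb Ef/\sigma)$$

is nonnegative, has mean one, and has $L_2$ norm at most $R+1$. Hence $0\le\mathbb E[\rho q]\le-R\sigma+\omega$. ■

The next lemma is a variant of the eluder argument of Russo and Van Roy [9], applied to tensors as in [13]. Its proof is in the appendix.

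**Lemma 2:** *Let $n\le\ell$ and $\beta\ge0$, and let $\mathbf u_1,\dots,\mathbf u_n$ lie in the unit ball. Let each of $P_1,\dots,P_n$ be a product of at most $A$ affine functions $c+\mathbf p\cdot\mathbf u$ with $c^2+\|\mathbf p\|^2\le\ell/2$. Suppose that, for every $j$,*

$$|P_j(\mathbf u_j)|\ge\alpha\qquad\text{and}\qquad\sum_{i<j}\min\{P_i(\mathbf u_j)^2,1\}\le\beta .$$

*Then $n\le5AD\Lambda(1+\beta/\alpha^2)$.*

Define

$$\Phi:=2^{33}A^2\Lambda^3H^4(16H)^{2A}\binom{N+A}{A}.$$

**Lemma 3:** *Run WQ with parameters $U,X,K$ in any environment with $\|\mathbf x_{t,a}\|\le X$. Every $\mathbf u^*$ with $\|\mathbf u^*\|\le U$ and $L(\mathbf u^*)\le K$ satisfies*

$$\sum_{t=1}^{\ell}g_t(\mathbf u^*)^2\le\Phi\,(K+N\Lambda U^2X^2).$$

**Proof** Take $U=X=1$, and choose $\tilde{\mathbf u}\in\mathcal U$ within $\ell^{-1/2}$ of $\mathbf u^*$. Replacing $\mathbf u^*$ by $\tilde{\mathbf u}$ changes each $b_t$ and each $g_t$ by at most $2\ell^{-1/2}$. In particular $L(\tilde{\mathbf u})\le K_1$, so $\tilde{\mathbf u}$ is never removed from $C$. Put $B:=K_1+\ln|\mathcal U|$, and note that $B\le3(K+N\Lambda)$.

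*Phases.* The updates divide the trials into phases. When an episode ends we have $\omega'_t=\ell^{-1/2}<\kappa\omega_t$, so the phase ends too. Thus every trial belongs to a completed phase, and $\omega_{t+1}=\omega'_t\ge\kappa\omega_t$ whenever $t$ and $t+1$ belong to the same phase.

Let $t_j$ be the last trial of phase $j$. Let $\Omega_j:=\omega_{t_j}$, and let $T_j$ be the function $T$ used in the $j$th weight update. Our main task is to bound

$$S:=\sum_j\Omega_j^2 .$$

Widths lie in $[\ell^{-1/2},2]$, and $\ln\kappa\ge1/(3H)$. A phase therefore has at most $1+3H\ln(2\sqrt\ell)\le3H\Lambda-1$ trials. Undershoots are at most 2, so $T_j\le12H\Lambda$ and $\eta T_j\le1$.

Summing a geometric series, and then using part 3 of Lemma 1 and $\omega'_{t_j}\le\frac32\Omega_j$, we get

$$\sum_{t\in\text{phase }j}\omega_t^2\le3H\Omega_j^2,\qquad\quad\mathbb ET_j\le\frac{6AH\,\Omega_j^2}{R^2}.\tag{3}$$

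Here and below, averages and intervals refer to the belief held during the phase in question.

*Two types of phase.* The phases with $\Omega_j=\ell^{-1/2}$ contribute at most 1 to $S$. Consider any other phase $j$, and write $t=t_j$. By the choice of action, $\Omega_j=\mathrm{hi}(\mathbf x_t)-\mathrm{lo}(\mathbf x_t)$. Let $\mathbf u_j\in C$ attain $\mathrm{hi}(\mathbf x_t)$, and let $\rho$ attain $\mathrm{lo}(\mathbf x_t)$. Then

$$b_t(\mathbf u_j)\le r_t+\gamma\max_a\mathrm{hi}(\mathbf x'_{t,a})-\mathrm{hi}(\mathbf x_t),$$

$$\mathbb E[\rho\,b_t]\ge r_t+\gamma\max_a\mathrm{lo}(\mathbf x'_{t,a})-\mathrm{lo}(\mathbf x_t).$$

By part 1 of Lemma 1,

$$\mathbb E[\rho\,b_t]-b_t(\mathbf u_j)\ge\Omega_j-\gamma\omega'_t\ge(1-\gamma\kappa)\Omega_j\ge\frac{\Omega_j}{2H}.$$

We say that the phase is of *type I* if $\mathbb E[\rho\,b_t]\ge\Omega_j/(4H)$. In this case the Cauchy–Schwarz inequality and $R+1\le2R$ give

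$$\mathbb Eb_t^2\ge\frac{\Omega_j^2}{64H^2R^2}.\tag{4}$$

Otherwise the phase is of *type II*, and

$$b_{t,a}(\mathbf u_j)\le-\frac{\Omega_j}{4H}\qquad\text{for all }a.\tag{5}$$

Let $S_{\rm I}$ and $S_{\rm II}$ be the contributions of the two types to $S$.

*Phases of type I.* The $j$th update multiplies the total weight by at most $1+\eta\,\mathbb ET_j-\mathbb Eb_{t_j}^2/32$. For $x\in[0,1]$ and $y\in[0,\frac12]$ we have

$$1+x-y\ge(1+x)(1-y)\ge\exp(x/2-2y).$$

A vector $\mathbf u$ that survives the first $j$ updates therefore has weight at least $\exp\big(\frac\eta2\sum_{i\le j}T_i(\mathbf u)-K_1/16\big)$. Comparing this with the total weight, and using (3) and (4), yields

$$\frac\eta2\sum_{i\le j}T_i(\mathbf u)+\frac1{2^{11}H^2R^2}\sum_{\substack{i\le j\\ \text{type I}}}\Omega_i^2\ \le\ B+\frac{6\eta AHS}{R^2}.$$

We draw two conclusions. First, every such $\mathbf u$ satisfies

$$\sum_{i\le j}T_i(\mathbf u)\le\frac{2B}\eta+\frac{12AHS}{R^2}=\frac{2B}\eta+\frac S{8\Gamma}.\tag{6}$$

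Second, taking $\mathbf u=\tilde{\mathbf u}$ and letting $j$ be the last phase,

$$S_{\rm I}\le2^{11}H^2R^2B+6\cdot2^{11}\eta AH^3S\le\frac{6\Gamma B}\eta+\frac S4.\tag{7}$$

*Phases of type II.* For such a phase, again with $t=t_j$, define

$$P_j(\mathbf u):=\prod_a\frac{b_{t,a}(\mathbf u)}{4\Omega_j},$$

where $a$ ranges over the live actions of the list $\mathbf x'_{t,1},\dots,\mathbf x'_{t,A}$. Each factor has squared coefficient norm at most $8/(16\Omega_j^2)\le\ell/2$. By (5), $|P_j(\mathbf u_j)|\ge\alpha$.

Let $\mathbf u$ be any member of $C$ during phase $j$, and put $z=|b_t(\mathbf u)|+e'_t(\mathbf u)$. We have

$$b_{t,a}(\mathbf u)=b_t(\mathbf u)-\gamma\big(\max_{a'}\mathbf u\cdot\mathbf x'_{t,a'}-\mathbf u\cdot\mathbf x'_{t,a}\big).$$

By part 2 of Lemma 1, $|b_{t,a}(\mathbf u)|\le z+3\Omega_j$ for every live $a$, and $|b_{t,a}(\mathbf u)|\le z$ for some live $a$. If $z\le\Omega_j$, it follows that $|P_j(\mathbf u)|\le z/(4\Omega_j)$. So whatever the value of $z$,

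$$\min\{P_j(\mathbf u)^2,1\}\le\frac{z^2}{\Omega_j^2}\le\frac{2b_{t_j}(\mathbf u)^2+2T_j(\mathbf u)}{\Omega_j^2}.\tag{8}$$

Group the phases of type II according to the interval $(\tau,2\tau]$ that contains $\Omega_j$, where $\tau\in\{1,\frac12,\frac14,\dots\}$. There are at most $2+\frac12\log_2\ell\le\Lambda$ nonempty groups.

The vector $\mathbf u_j$ survived the first $j-1$ updates, so $\sum_{i<j}b_{t_i}(\mathbf u_j)^2\le K_1\le B/\eta$. Summing (8) over the earlier phases $i$ in the group of $j$, and using (6), gives

$$\sum_i\min\{P_i(\mathbf u_j)^2,1\}\le\frac Z{\tau^2},\qquad\text{where }Z:=\frac{6B}\eta+\frac S{4\Gamma}\ge1 .$$

By Lemma 2, the contribution of the group to $S$ is at most

$$4\tau^2\cdot5AD\Lambda\Big(1+\frac Z{\tau^2\alpha^2}\Big)\le\frac{40AD\Lambda Z}{\alpha^2}.$$

Summing over the groups,

$$S_{\rm II}\le\Gamma Z=\frac{6\Gamma B}\eta+\frac S4.\tag{9}$$

*The gaps.* Equations (7) and (9) give $S\le1+12\Gamma B/\eta+S/2$, so $S\le25\Gamma B/\eta$.

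The chosen action is always live, so Lemma 1 gives $g_t(\tilde{\mathbf u})\le2\omega_t+e_t(\tilde{\mathbf u})$. By (3) and (6),

$$\sum_tg_t(\tilde{\mathbf u})^2\le24HS+\frac{4B}\eta+\frac S{4\Gamma}\le\frac{630H\Gamma B}\eta\le\frac{\Phi B}8 .$$

Finally, $\sum_tg_t(\mathbf u^*)^2\le\Phi B/4+8\le\Phi(K+N\Lambda)$. ■

We can now prove the bound announced in (1).

**Theorem 4:** *Let $0\le\gamma<1$, and run WQ with parameters $U,X,K$ in any environment with $\|\mathbf x_{t,a}\|\le X$. Then every $\mathbf u$ with $\|\mathbf u\|\le U$ and $L(\mathbf u)\le K$ satisfies*

$$\mathrm{Loss}(\mathbf u)\le\sum_{t=1}^{\ell}\big(v_t(\mathbf u)-y_t\big)^2\le4H^2\Phi\,(K+N\Lambda U^2X^2).$$

**Proof** The discounted summation in (2) is a linear map on $\mathbb R^\ell$ of norm at most $\sum_k\gamma^k=H$. The middle expression is therefore at most $2H^2\big(\sum_tg_t(\mathbf u)^2+L(\mathbf u)\big)$. Apply Lemma 3. ■

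## 5 A lower bound

We now show that the factor $N^A$ is needed by every algorithm.

**Theorem 5:** *For each $A\ge2$ there are constants $c_A,C_A>0$ with the following property. Let $N\ge C_A$ and $H\ge C_A(\ln N)^{A+7}$. Let $U,X>0$, $K\ge0$ and $\ell\ge N^A(1+K/(U^2X^2))$. For every algorithm, possibly randomized, there exist a deterministic environment and a vector $\mathbf u$ such that:*

1. *$\|\mathbf u\|\le U$ and $\|\mathbf x_{t,a}\|\le X$;*
2. *$L(\mathbf u)\le K$ on every run; and*
3. *the expectation of $\mathrm{Loss}(\mathbf u)$ is at least*

$$\frac{c_A\,N^A}{(\ln N)^{A^2+3A+15}}\,(K+U^2X^2).$$

As in the planning lower bounds of [13, 14], we hide a key about which the learner finds out nothing unless it is hit exactly. The environment repeatedly makes the learner bet on the key, but postpones settling the bets. To keep the accumulated debt bounded, it must occasionally violate the Bellman equation. We arrange that each violation affects only one of roughly $N^A$ keys.

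Fix an integer $m\ge1$. A *key* is a tuple $w=(w_1,\dots,w_A)$ of $m$-bit strings, so there are $M=2^{mA}$ keys. A *term* is the indicator function $\lambda(w)$ of a condition that prescribes the value of one bit in each of $w_1,\dots,w_A$. There are $(2m)^A$ terms.

The vector $\boldsymbol\phi(w)$ has one coordinate for each $c\in\{1,\dots,A\}$, each term $\lambda$, and each binary string $s$ of length at most $m$:

$$\boldsymbol\phi(w)_{c,\lambda,s}:=\lambda(w)\cdot\mathbf 1[s\text{ is a prefix of }w_c].$$

Its dimension is less than $A(2m)^A2^{m+1}$. Its squared norm is $F^2:=A(m+1)m^A$. Let $V$ be the span of the differences $\boldsymbol\phi(w)-\boldsymbol\phi(w')$, and put

$$\delta:=\frac1{2^{A+6}\,m^3\sqrt{A(m+1)(2m)^A}} .$$

Note that $\delta F\le\frac12$. The following lemma, proved in the appendix, supplies the step that reduces the debt.

**Lemma 6:** *For every $\boldsymbol\theta\in V$ there are vectors $\mathbf p_1,\dots,\mathbf p_A$ of norm at most 1 such that:*

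1. *$\boldsymbol\theta\cdot\mathbf p_a\ge\delta\|\boldsymbol\theta\|$ for all $a$;*
2. *$\mathbf p_a\cdot\boldsymbol\phi(w)\ge0$ for all $a$ and $w$; and*
3. *$\min_a\mathbf p_a\cdot\boldsymbol\phi(w)=0$ for all keys $w$, with at most one exception.*

**Proof of Theorem 5** Let $m$ be the largest integer with $A(2m)^A2^{m+1}\le N$. Associate with the key $w$ the vector $\mathbf u_w=(\boldsymbol\phi(w),1)$. Instances have the form $(\boldsymbol\theta,d)$ with $\boldsymbol\theta\in V$ and $d\in\mathbb R$. Unused coordinates are zero, and we rescale at the end. Since $\delta^{-2}=O_A(m^{A+7})$, a large enough $C_A$ ensures $m\ge1$ and $\gamma\ge1-\delta^2/8$.

Let $\Pi$ be the orthogonal projection onto $V$. Suppose the learner has just chosen $\mathbf x_t=(\boldsymbol\theta,d)$. A *move* with vectors $\mathbf q_1,\dots,\mathbf q_A$ pays $r_t=d$ and offers next

$$\mathbf x_{t+1,a}=\frac1\gamma\Big(\boldsymbol\theta-\Pi\mathbf q_a,\ -(\mathbf q_a-\Pi\mathbf q_a)\cdot\boldsymbol\phi(w)\Big).$$

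The last coordinate does not depend on $w$, because $\mathbf q_a-\Pi\mathbf q_a$ is orthogonal to $V$. Since $\gamma\,\mathbf u_w\cdot\mathbf x_{t+1,a}=(\boldsymbol\theta-\mathbf q_a)\cdot\boldsymbol\phi(w)$, every key satisfies

$$b_t(\mathbf u_w)=-\min_a\mathbf q_a\cdot\boldsymbol\phi(w),\qquad\gamma\,g_{t+1}(\mathbf u_w)=\mathbf q_{a_{t+1}}\cdot\boldsymbol\phi(w)-\min_a\mathbf q_a\cdot\boldsymbol\phi(w).\tag{10}$$

We use two kinds of move.

*A bet.* Put $\xi=\delta^2/2^{A+2}$. Choose $\mathbf q_1$ so that $\mathbf q_1\cdot\boldsymbol\phi(w)$ is $\xi$ times the first bit of $w_1$. For $a\ge2$, choose $\mathbf q_a$ to represent $\xi$ times the complement of that bit. The bit and its complement are each a sum of $2^{A-1}$ terms, so we can take $\|\mathbf q_a\|\le\delta^2/8$. By (10), $b_t(\mathbf u_w)=0$ for all $w$. Whichever action is chosen next, its gap is at least $\xi$ for half of the keys.

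*A reduction.* Take $\mathbf q_a=\delta\|\boldsymbol\theta\|\mathbf p_a$, with $\mathbf p_a$ from Lemma 6. Then

$$\|\boldsymbol\theta-\Pi\mathbf q_a\|^2\le(1-2\delta^2+\delta^2)\|\boldsymbol\theta\|^2=(1-\delta^2)\|\boldsymbol\theta\|^2 .$$

By (10), $b_t(\mathbf u_w)=0$ for all keys but at most one. We say that the exceptional key is *hit*.

Fix an integer $h\ge0$ and let $n=(h+1)M/4$. The *neutral environment* offers zero instances on trial 1. It makes a bet after each of the choices on trials $1,3,\dots,2n-1$, and a reduction after each of the choices on trials $2,4,\dots,2n$. It does not depend on any key.

By induction, $\|\boldsymbol\theta\|\le1-\delta^2/4$ on odd trials and $\|\boldsymbol\theta\|\le1$ on even trials. Indeed,

$$\frac{1-\delta^2/4+\delta^2/8}\gamma\le1\qquad\text{and}\qquad\frac{1-\delta^2/2}\gamma\le1-\frac{\delta^2}4 .$$

Thus all moves have $\|\mathbf q_a\|\le\delta$. It follows that $|d|\le\delta F/\gamma\le1$, so all instances have norm at most $\sqrt2$. It also follows that a key which is hit has $-1\le b_t(\mathbf u_w)<0$.

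The environment $\mathcal E_w$ behaves like the neutral one, with two changes:

- When $w$ is hit for the $(h+1)$st or any later time, it increases $r_t$ so as to make $b_t(\mathbf u_w)=0$.
- On trial $2n+1$ it pays $\mathbf u_w\cdot\mathbf x_{2n+1}$ and ends the episode. All later instances and reinforcements are zero.

On every run against $\mathcal E_w$ we have $L(\mathbf u_w)\le h$. We also have $b_t(\mathbf u_w)\le0$ for all $t$, so (2) gives $v_t(\mathbf u_w)-y_t\ge g_t(\mathbf u_w)$.

Fix the learner's random bits and run it for $2n$ trials against the neutral environment. At most $n/(h+1)=M/4$ keys are hit more than $h$ times. For every other key $w$, these trials coincide with the first $2n$ trials against $\mathcal E_w$. After each of the $n$ bets, at least $M/4$ of those other keys have gap at least $\xi$. So the average over $w$ of $\mathrm{Loss}(\mathbf u_w)$ against $\mathcal E_w$ is at least $n\xi^2/4$. Averaging over the random bits as well, some key has expected loss at least $(h+1)M\xi^2/16$.

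Now multiply $\mathbf u_w$ by $U/(\sqrt2F)$, the instances by $X/\sqrt2$, and the reinforcements by $\sigma:=UX/(2F)$. Take $h=\lfloor K/\sigma^2\rfloor$. Parts 1 and 2 then hold. The number of trials used is

$$2n+1\le3F^2M\Big(1+\frac K{U^2X^2}\Big)\le\ell,$$

since $N^A\ge A^2(2m)^{2A}M\ge3F^2M$. The expected loss is at least

$$\frac{\sigma^2(h+1)M\xi^2}{16}\ge\frac{\max\{K,\sigma^2\}M\xi^2}{16}\ge\frac{M\xi^2}{128F^2}(K+U^2X^2).$$

Finally, $F^2/\xi^2=O_A(m^{3A+15})$ and $m\le\log_2N$. The maximality of $m$ gives $M\ge\big(N/(4A(2m+2)^A)\big)^A$. This proves part 3. ■

To compare the two theorems, fix $A$ and take $H$ and $\ell$ as small as Theorem 5 allows. Let $K/(U^2X^2)$ lie between $N$ and any fixed power of $N$. Then the upper and lower bounds both equal $N^AK$ up to factors polylogarithmic in $N$.

## 6 Algorithm for the noisy model

Theorem 4 charges every fluctuation of the reinforcements to $K$. When the fluctuations are random, they can be filtered out first.

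In the *noisy model*, after $a_t$ is chosen, the environment fixes a hidden mean $\bar r_t$ and the instances $\mathbf x'_{t,a}$. It then draws $r_t\in[-2UX,2UX]$ with conditional mean $\bar r_t$, given these choices and the past. The environment is otherwise arbitrary. Let $\bar L(\mathbf u)$ be the loss of $\mathbf u$ computed with $\bar r_t$ in place of $r_t$.

**Theorem 7:** *Given $U,X,K$ and $p\in(0,1)$, there is an algorithm for the noisy model with the following property. Suppose $\|\mathbf x_{t,a}\|\le X$, and let $\mathbf u$ be a fixed vector with $\|\mathbf u\|\le U$ and $\bar L(\mathbf u)\le K$ on every run. Then, with probability at least $1-p$,*

$$\sum_{t=1}^{\ell}g_t(\mathbf u)^2\le300\,\Phi\,\Big(K+\big(N\Lambda+\ln(1/p)\big)U^2X^2\Big).$$

**Proof** Take $U=X=1$. Regard each $\mathbf u'\in\mathcal U$ as an expert that predicts $r_t$ by

$$f_t(\mathbf u')=\mathbf u'\cdot\mathbf x_t-\gamma\max_a\mathbf u'\cdot\mathbf x'_{t,a}\in[-2,2].$$

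Let $\hat r_t$ be the exponentially weighted average of these predictions, with learning rate $1/32$ and weights based on the square losses of earlier trials. The square loss on $[-2,2]$ is $\frac1{32}$-exp-concave, so the standard bound [2, Section 3.3] gives

$$\sum_t(\hat r_t-r_t)^2\le\sum_t(f_t(\mathbf u')-r_t)^2+32\ln|\mathcal U|\qquad\text{for all }\mathbf u'\in\mathcal U.\tag{11}$$

We run WQ with $\hat r_t$ in place of $r_t$, and with $K':=8K_1+128\ln(|\mathcal U|/p)$ in place of $K$. Here $K_1=(\sqrt K+2)^2$ as before. This is possible because WQ uses $r_t$ only after seeing the instances $\mathbf x'_{t,a}$. If $C$ becomes empty, the algorithm acts arbitrarily.

Let $\tilde{\mathbf u}$ be the net point nearest to $\mathbf u$, so that $\sum_t(\bar r_t-f_t(\tilde{\mathbf u}))^2\le K_1$. The temporal difference of $\tilde{\mathbf u}$ seen by WQ is $d_t:=\hat r_t-f_t(\tilde{\mathbf u})$. Put $\zeta_t=r_t-\bar r_t$. Expanding the squares in (11) gives

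$$\sum_td_t^2\le2\sum_t(\hat r_t-\bar r_t)^2+2K_1\le4K_1+64\ln|\mathcal U|+4\sum_t\zeta_td_t .$$

The number $d_t$ is determined before $r_t$ is drawn, and $\zeta_t$ has conditional mean zero and range at most 4. By Hoeffding's lemma, $\exp\big(\sum_t\zeta_td_t/16-\sum_td_t^2/128\big)$ has expectation at most 1. So, with probability at least $1-p$,

$$\sum_t\zeta_td_t\le\frac18\sum_td_t^2+16\ln(1/p).$$

On this event $\sum_td_t^2\le K'$, and Lemma 3 applies to $\tilde{\mathbf u}$. Hence $\sum_tg_t(\mathbf u)^2\le2\Phi(K'+N\Lambda)+8$. The claim follows because $K'\le144(K+N\Lambda+\ln(1/p))$. ■

**Corollary 8:** *Consider a discounted Markov decision process with $A$ actions, deterministic transitions, and random rewards in $[-2UX,2UX]$. Episodes, if there are several, may start at arbitrary states. Suppose that $\|\mathbf x(s,a)\|\le X$ and*

$$|Q^*(s,a)-\mathbf u\cdot\mathbf x(s,a)|\le\epsilon\qquad\text{for all }s,a,$$

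*where $\|\mathbf u\|\le U$ and $\epsilon$ is known. Let $V^*(s)=\max_aQ^*(s,a)$. There is an on-line algorithm for which, with probability at least $1-p$,*

$$\frac1\ell\sum_{t=1}^{\ell}\big(V^*(s_t)-Q^*(s_t,a_t)\big)\le40\sqrt\Phi\left(\epsilon+UX\sqrt{\frac{N\Lambda+\ln(1/p)}\ell}\right).$$

**Proof** By the Bellman equation, each temporal difference of $\mathbf u$ computed with mean rewards is at most $2\epsilon$ in absolute value. The only exception is trial $\ell$, where the process is cut off and the bound is $3UX$. Apply Theorem 7 with $K=4\epsilon^2\ell+9U^2X^2$. Then use $V^*(s_t)-Q^*(s_t,a_t)\le g_t(\mathbf u)+2\epsilon$ and the Cauchy–Schwarz inequality. ■

The corollary also covers undiscounted episodes of length $H\ge2$, at the cost of a constant factor. Take $\gamma=1-1/H$, and multiply the features and rewards at step $k$ of an episode by $\gamma^{1-k}\in[1,3]$. In that setting the sum on the left, taken over complete episodes, is the usual regret. For $\epsilon=0$ it grows as $\sqrt\ell$ up to logarithms, for every fixed $A$.

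## 7 Discussion

Worst-case analysis extends from temporal-difference prediction to control, and the bound keeps its form: the learner's loss is linear in the loss budget of the best weight vector. The learner needs no Markov property, simulator, or gap between action values, and the linear class need not be closed under Bellman backups. It is enough that one weight vector is nearly consistent on the trajectory that was observed.

The price of control appears in the coefficient. For prediction, the coefficient does not depend on the dimension [10]. For control with a long enough horizon, it grows as $N^A$. In the upper bound, this is the dimension of the space of polynomials of degree at most $A$. In the lower bound, it is the number of keys that the environment can single out one at a time.

**Open problems.** Our bounds agree on the power of $N$ multiplying $K$, but the additive terms differ by a factor of about $N$. We also do not know whether the factor $H^{2A}$ in Theorem 4 can be replaced by a fixed power of $H$ while keeping the factor $N^A$.

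WQ maintains a weight for every point of a net, so its running time is exponential in $N$. A polynomial-time algorithm with the same guarantee is unlikely. Kane et al. [6] show that, unless $\mathrm{NP}=\mathrm{RP}$, processes with deterministic transitions, a constant number of actions, and linear optimal values cannot be learned in polynomial time. It would be useful to find a condition on the observed sequence alone under which a fast algorithm has a comparable bound.

Finally, WQ uses $K$ for tuning, as do the sharpest bounds in [10]. It remains to determine the best guarantee available when $K$ is unknown.

## References

[1] P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *Journal of Machine Learning Research*, 3:397–422, 2002.

[2] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[3] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66:321–352, 2007.

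[4] S. S. Du, J. D. Lee, G. Mahajan, and R. Wang. Agnostic Q-learning with function approximation in deterministic systems: Tight bounds on approximation error and sample complexity. arXiv:2002.07125, 2020.

[5] J. Forster and M. K. Warmuth. Relative loss bounds for temporal-difference learning. *Machine Learning*, 51:23–50, 2003.

[6] D. Kane, S. Liu, S. Lovett, and G. Mahajan. Computational-statistical gaps in reinforcement learning. In *Conference on Learning Theory*, 2022.

[7] P. A. Krokhmal. Higher moment coherent risk measures. *Quantitative Finance*, 7(4):373–387, 2007.

[8] L. Li. A worst-case comparison between temporal difference and residual gradient with linear function approximation. In *International Conference on Machine Learning*, 2008.

[9] D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In *Advances in Neural Information Processing Systems*, 2013.

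[10] R. E. Schapire and M. K. Warmuth. On the worst-case analysis of temporal-difference learning algorithms. Technical Report UCSC-CRL-94-42, 1994. Also in *Machine Learning*, 22:95–121, 1996.

[11] W. Sun and J. A. Bagnell. Online Bellman residual algorithms with predictive error guarantees. In *Uncertainty in Artificial Intelligence*, 2015.

[12] C. J. C. H. Watkins. *Learning from Delayed Rewards*. PhD thesis, University of Cambridge, 1989.

[13] G. Weisz, P. Amortila, B. Janzer, Y. Abbasi-Yadkori, N. Jiang, and Cs. Szepesvári. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. In *Conference on Learning Theory*, 2021. arXiv:2102.02049.

[14] G. Weisz, Cs. Szepesvári, and A. György. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. In *Algorithmic Learning Theory*, 2022. arXiv:2110.02195.

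[15] Z. Wen and B. Van Roy. Efficient exploration and value function generalization in deterministic systems. In *Advances in Neural Information Processing Systems*, 2013.

[16] A. Zanette, A. Lazaric, M. Kochenderfer, and E. Brunskill. Learning near optimal policies with low inherent Bellman error. In *International Conference on Machine Learning*, 2020.

## Appendix

We give here the two proofs that were postponed.

**Proof of Lemma 2** Distribute the indices $1,\dots,n$, in order, among $\lfloor\beta/\alpha^2\rfloor+1$ buckets. Place $j$ in a bucket that minimizes the sum of $\min\{P_i(\mathbf u_j)^2,1\}$ over its current members $i$. This sum is less than $\alpha^2<1$, so none of its terms is truncated. Hence $\sum_iP_i(\mathbf u_j)^2<\alpha^2$, where $i$ ranges over the earlier members of the bucket of $j$. It remains to show that a bucket has at most $5AD\Lambda$ members.

Let $\boldsymbol\psi(\mathbf u)=\big((1,\mathbf u)/\sqrt2\big)^{\otimes A}$. For $\mathbf u$ in the unit ball, this is a vector of norm at most 1 in the $D$-dimensional space of symmetric tensors.

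Pad each $P_j$ with factors equal to 1 until it has $A$ factors. Each factor is the inner product of $(1,\mathbf u)/\sqrt2$ with a vector of squared norm at most $\ell$. Projecting the tensor product of these vectors onto the symmetric tensors, we can write $P_j(\mathbf u)=\mathbf p_j\cdot\boldsymbol\psi(\mathbf u)$ with $\|\mathbf p_j\|^2\le\ell^A$.

For a member $j$ of a bucket, let $\mathbf G=\alpha^2\mathbf I+\sum_i\mathbf p_i\mathbf p_i^T$, summed over the earlier members. Then $\boldsymbol\psi(\mathbf u_j)^T\mathbf G\,\boldsymbol\psi(\mathbf u_j)\le2\alpha^2$. By the Cauchy–Schwarz inequality,

$$\alpha^2\le P_j(\mathbf u_j)^2\le2\alpha^2\,\mathbf p_j^T\mathbf G^{-1}\mathbf p_j .$$

Adding $\mathbf p_j\mathbf p_j^T$ therefore multiplies $\det\mathbf G$ by at least $3/2$. A bucket with $k$ members thus satisfies

$$(3/2)^k\le\big(1+\ell^{A+1}/\alpha^2\big)^D\le(32H\ell)^{2AD},$$

which gives $k\le5AD\Lambda$. ■

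**Proof of Lemma 6** If $\boldsymbol\theta=\mathbf 0$, take all $\mathbf p_a=\mathbf 0$. Otherwise we may assume $\|\boldsymbol\theta\|=1$.

Write $\boldsymbol\theta=\sum_w\nu_w\boldsymbol\phi(w)$ with $\sum_w\nu_w=0$. For a function $f$ on the keys, let $\nu(f)=\sum_w\nu_wf(w)$. If $f=\mathbf p\cdot\boldsymbol\phi$, then $\nu(f)=\boldsymbol\theta\cdot\mathbf p$. In particular, $\theta_{c,\lambda,s}$ is the value of $\nu$ on the corresponding coordinate function.

Call $f$ *good* if $f\ge0$, $\nu(f)\ge\delta$, and $f=\mathbf p\cdot\boldsymbol\phi$ for some $\|\mathbf p\|\le1$. We need $A$ good functions, not necessarily distinct, whose supports share at most one key. Suppose there are none. In particular, no two good functions have disjoint supports. We show that this forces $\|\boldsymbol\theta\|<1$.

*Step 1: extending a prefix.* If $s$ has length less than $m$, then $\theta_{c,\lambda,s}=\theta_{c,\lambda,s0}+\theta_{c,\lambda,s1}$. The two coordinate functions on the right have disjoint supports, so one of the two summands is less than $\delta$. Following the other one repeatedly, we see that every $s$ extends to a string $i$ of length $m$ with

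$$\theta_{c,\lambda,i}\ge\theta_{c,\lambda,s}-m\delta.\tag{12}$$

*Step 2: terms.* Suppose that $\nu(\lambda)\ge2m\delta$ for some term $\lambda$. For each $c$, apply (12) to the empty prefix. This gives good functions $\lambda(w)\mathbf 1[w_c=i_c]$ for $c=1,\dots,A$. Their supports share at most the key $(i_1,\dots,i_A)$, contrary to our assumption.

So $\nu(\lambda)<2m\delta$ for every term. Each term belongs to a family of $2^A$ terms that sum to the constant 1, and $\nu(1)=0$. Therefore

$$|\nu(\lambda)|\le\beta_1:=2^{A+1}m\delta\qquad\text{for every term }\lambda.$$

*Step 3: single coordinates.* Let $f_0(w)=\lambda(w)\mathbf 1[w_c=i]$, where $i$ has length $m$, and suppose that $\nu(f_0)\ge4m\delta+3m\beta_1$. Then $f_0$ is good, and it is not identically zero. Thus $f_0=\lambda'\cdot\mathbf 1[w_c=i]$, where $\lambda'$ is $\lambda$ with its condition on $w_c$ removed. Define

$$f_1(w):=f_0(w)+\lambda'(w)\big(\mathrm{dist}(w_c,i)-1\big),$$

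where dist is the Hamming distance. This function is nonnegative, and it vanishes when $w_c=i$.

Now $\lambda'\cdot\mathrm{dist}(w_c,i)$ is a sum of $m$ terms, and $\lambda'$ is a sum of two terms. So $f_1$ has a coefficient vector of norm at most $m+3\le4m$, and

$$\nu(f_1)\ge\nu(f_0)-(m+2)\beta_1\ge4m\delta .$$

Hence $f_0$ and $f_1/(4m)$ are good functions with disjoint supports, a contradiction. Combining this with (12), every coordinate of $\boldsymbol\theta$ is at most

$$5m\delta+3m\beta_1\le\beta_2:=4m\beta_1 .$$

*Step 4: the norm.* Fix $c$ and $\lambda$. Let $\boldsymbol\theta^{k}$ be the vector of coordinates $\theta_{c,\lambda,s}$ with $s$ of length $k$. Write $\boldsymbol\theta^k_+$ and $\boldsymbol\theta^k_-$ for its positive and negative parts.

Suppose that $\|\boldsymbol\theta^k_+\|^2>\beta_2^2+2\delta^2$. Collect positive entries until their squares first sum to at least $\delta^2$. By Step 3, that sum is at most $\delta^2+\beta_2^2$, so the squares of the remaining positive entries also sum to at least $\delta^2$. Normalize each of the two groups of entries to a unit coefficient vector. This gives two good functions, and their supports are disjoint because they involve different prefixes of the same length. This contradiction shows that $\|\boldsymbol\theta^k_+\|\le2\beta_2$.

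For real numbers $x$ and $y$, checking the possible signs gives

$$\|(x_-,y_-)\|\le(x+y)_-+\|(x_+,y_+)\|.$$

Apply this to the two extensions of each string of length $k-1$. The triangle inequality then yields $\|\boldsymbol\theta^k_-\|\le\|\boldsymbol\theta^{k-1}_-\|+\|\boldsymbol\theta^k_+\|$. Since $\|\boldsymbol\theta^0\|\le\beta_1$, we obtain

$$\|\boldsymbol\theta^k\|\le\beta_1+2m\beta_2+2\beta_2\le5m\beta_2=40\cdot2^Am^3\delta .$$

There are $A(m+1)(2m)^A$ choices of $(c,\lambda,k)$. By the definition of $\delta$, it follows that $\|\boldsymbol\theta\|\le40/64<1$, which is the desired contradiction. ■
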